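# A Short Proof of the Error Bounds for Coarse-to-Fine Probabilistic Inference, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-Fine Probabilistic Inference (CFPI) speeds up inference in Markov logic by fixing the atoms that a coarse model finds nearly certain. Kiddon and Domingos (2011) stated error bounds for its pruned and unpruned atoms under an arbitrary inference subroutine. We derive bounds for both from a single one-sided inequality, whose proof takes a few lines and uses no outside results. For pruned atoms we obtain the published bound with its exponents halved. For unpruned atoms the published bound omits the error of the last inference call, and we show that it is false in general. We prove it with that term added, again with halved exponents. We also prove it exactly as published whenever the last call is exact, or the pruning counts and weight errors meet an explicit condition that is best possible in those quantities.

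## Introduction

First-order probabilistic models are compact to write down but expensive to query. Lifted inference reduces the cost by treating interchangeable objects together (Poole 2003; Singla and Domingos 2008). Coarse-to-fine methods reduce it by letting cheap models discard unlikely answers before an expensive model is consulted (e.g., Petrov and Klein (2007), Weiss and Taskar (2010)). The CFPI algorithm of Kiddon and Domingos (2011) combines the two. Its main guarantee, their Theorem 1, bounds the error of each returned marginal whatever inference subroutine is used. (Their second theorem is specific to belief propagation, and we do not consider it.)

In this paper, we give a simpler proof of this guarantee. The original proof conditions the true distribution on the worlds that survive pruning, works out the renormalization, and bounds the probability of each surviving world from both sides. It carries this out for atoms pruned as false, and indicates how to handle atoms pruned as true, unpruned atoms, and approximate inference. We prove one upper bound that holds for every event. Applying it to the rejected value of a pruned atom gives the first half of the guarantee, and applying it to both values of an unpruned atom gives the second. No renormalization formula or separate lower estimate is needed.

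One qualification is unavoidable: the published bound for unpruned atoms can fail when the last inference call is approximate. We give counterexamples, prove a corrected bound for all runs, and recover the published bound under the conditions of Corollary 1. The bound for pruned atoms needs no correction.

Our proof keeps two ideas of Kiddon and Domingos: weight errors change probabilities by a bounded factor, and the discarded worlds can be set aside with a union bound. We obtain the first from the cross-ratio that underlies the distance of Chan and Darwiche (2005) and the dynamic range of Ihler, Fisher, and Willsky (2005). Luttermann et al. (2026) use the same quantity to analyze approximate lifting. The form of our inequality, a factor and an additive term valid for all events, is familiar from approximate differential privacy (Dwork et al. 2006). Later coarse-to-fine work (e.g., Stuhlmüller et al. (2015), Habeeb et al. (2017)) concerns other algorithms, and we know of no earlier proof of the CFPI bounds besides the original.

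We first review Markov logic and CFPI and set up notation for a run. We then state the bounds and examine the omitted term. Proofs are collected in the appendix.

## Background

A *Markov logic network (MLN)* is a set of first-order clauses with real weights (Domingos and Lowd 2009). Over a finite set of constants it yields $m$ ground clauses, or *features*. A *world* $\omega$ assigns a truth value to every ground atom, and $g_j(\omega)\in\{0,1\}$ is the truth value of feature $j$. Let $\Omega$ be the set of worlds that agree with the input evidence $E$. The true distribution given $E$ is

$$P(\omega)\propto\exp\Big(\sum_{j=1}^m w_jg_j(\omega)\Big),\qquad \omega\in\Omega .$$

We leave the conditioning on $E$ implicit. An *event* is a subset of $\Omega$. A *literal* is a ground atom $x$ or its negation $\neg x$, and we identify it with the event that it holds.

In a *typed MLN*, variables range over types, which are sets of constants arranged in a hierarchy. *Refining* a clause partitions its groundings according to subtypes and gives each part its own weight. Refinement therefore changes the weights of the features but not the features themselves. The true weights $w_j$ are the fully refined ones.

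CFPI takes a threshold $\gamma\ge0$ and a subroutine *Infer()* that estimates marginals. Starting from the coarsest types, it repeats three steps:

1. Call *Infer()* on the current model and evidence.
2. *Prune* each undecided atom whose estimate is at most $\gamma$ by fixing it to false. Prune each remaining one whose estimate is at least $1-\gamma$ by fixing it to true. Output the estimates of these atoms.
3. Delete the clauses whose truth values are now determined, and refine the others.

When no further refinement is possible, CFPI calls *Infer()* once more and outputs its estimates for the unpruned atoms. We refer to the calls as *levels* $1,\dots,K$.

## Representation

We describe a run by what each level discards and by the distribution it hands to *Infer()*.

**Definition 1** $\hat P_k(x)\in[0,1]$ is the estimate for atom $x$ at level $k$, and $\hat P_k(\neg x)=1-\hat P_k(x)$. The *rejected literal* of a pruned atom $x$ is $x$ if the atom is fixed to false, and $\neg x$ if it is fixed to true. $R_k$ is the set of literals rejected at level $k$, and $n_k=|R_k|$. Thus $\hat P_k(r)\le\gamma$ for all $r\in R_k$.

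**Definition 2** The worlds *alive* at each level are $A_1=\Omega$ and $A_{k+1}=A_k\setminus\bigcup_{r\in R_k}r$. The *level-$k$ distribution* $Q_k$ is zero outside $A_k$ and satisfies

$$Q_k(\omega)\propto\exp\Big(\sum_{j=1}^m w_j^kg_j(\omega)\Big),\qquad\omega\in A_k,$$

where $w_j^k$ is the weight of feature $j$ at level $k$.

Each $A_k$ is nonempty, since no atom is fixed twice. A feature deleted before level $k$ is constant on $A_k$, so we may set $w_j^k=w_j$ for it without affecting $Q_k$.

**Definition 3** The *weight error* at level $k$ is $\Delta_k=\max_j|w_j-w_j^k|$. The *inference error* $\delta_k$ is the largest value of $|\hat P_k(x)-Q_k(x)|$ over the atoms estimated at level $k$, and $\delta=\max_k\delta_k$. The *output error* of $x$ is $\epsilon(x)=|\hat P_k(x)-P(x)|$, where $k$ is the level at which $x$ is pruned, or $K$ if it is never pruned.

The clauses that reach the last level are fully refined, so $\Delta_K=0$.

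## Error Bounds for Coarse-to-Fine Inference

Write $c_k=e^{m\Delta_k}\ge1$. Theorem 1 of Kiddon and Domingos (2011) asserts that an atom pruned at level $k$ satisfies

$$\epsilon(x)\le(\gamma+\delta)\Big(c_k^2+\sum_{l<k}n_lc_l^2\Big), \tag{1}$$

and that an unpruned atom satisfies

$$\epsilon(x)\le(\gamma+\delta)\big(1+\hat P_K(x)\big)\sum_{l<K}n_lc_l^2 . \tag{2}$$

We prove the following.

**Theorem 1** *Consider any run of CFPI, and let $L_k=(\gamma+\delta)\sum_{l<k}n_lc_l$. For every level $k$ and every event $B$,*

$$P(B)\le c_kQ_k(B)+L_k. \tag{3}$$

*Consequently:*

*(a) if $x$ is pruned at level $k$, then $\epsilon(x)\le(\gamma+\delta)c_k+L_k$;*

*(b) if $x$ is not pruned, then $\epsilon(x)\le\delta_K+L_K$.*

The idea is to measure each world with a distribution under which it is still alive. A world that reaches level $k$ is measured with $Q_k$, at the cost of a factor $c_k$. Any other world is measured at the level that discarded it, where it satisfies a literal of probability at most $\gamma+\delta$.

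**Corollary 1** *Bound (1) holds in every run. Bound (2) holds in every run once $\delta_K$ is added to its right side. Bound (2) holds unchanged if $\delta_K=0$, or if*

$$\sum_{l<K}n_lc_l(c_l-1)\ge1. \tag{4}$$

*Condition (4) is met whenever some atom is pruned at a level $l$ with $m\Delta_l\ge1/2$.*

Since $m$ counts ground clauses, condition (4) excludes only runs that prune nothing or that prune solely with almost exact weights.

## Counterexamples

Bound (2) cannot hold unconditionally. If nothing is pruned, its right side is zero, whereas the output still carries the error of *Infer()*.

It can also fail when pruning does occur. Any positive distribution $P$ on $d$ atoms can be written as an MLN with $2^d$ variable-free clauses: for each world $\omega$, give weight $-\ln P(\omega)$ to the clause that is false only in $\omega$. Take two atoms $a,x$ with the following distribution and nothing to refine, so that $K=2$ and $c_1=1$.

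| | $x$ | $\neg x$ |
|---|---|---|
| $a$ | 0.09 | 0.01 |
| $\neg a$ | 0.18 | 0.72 |

Let $\gamma=0.01$, and let *Infer()* underestimate each atom's marginal by $\delta=0.09$. Level 1 returns $0.01$ for $a$ and $0.18$ for $x$, so only $a$ is pruned. Then $Q_2(x)=0.2$ and $\hat P_2(x)=0.11$, while $P(x)=0.27$. The error is $0.16$, but (2) allows only $0.111$.

A construction of the same kind shows that condition (4) is the right one.

**Proposition 1** *Fix $K\ge2$, and fix integers $n_l\ge1$ and reals $c_l\ge1$ for $l<K$. There is a sequence of runs with these values, each with a suitable subroutine Infer() and an unpruned atom $x$, along which*

$$\hat P_K(x)\to0\qquad\text{and}\qquad\frac{\epsilon(x)}{\gamma+\delta}\to1+\sum_{l<K}n_lc_l .$$

*Hence Theorem 1(b) is asymptotically attained, and if (4) fails, these runs eventually violate (2).*

Levels that prune nothing contribute to neither (2) nor (4). Thus (4) is the weakest condition on the pairs $(n_l,c_l)$ of the pruning levels that guarantees (2) for an arbitrary subroutine.

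## Conclusion and Future Work

One inequality for arbitrary events controls the error of CFPI on both pruned and unpruned atoms. It halves the exponents of the published bounds and identifies the term missing from the bound for unpruned atoms. By Proposition 1, the corrected bound cannot be improved by a constant factor in general. Sharper guarantees might come from further information, such as the locality of the network or the behavior of a particular subroutine.

## Appendix: Proofs of Theorems

### Proof of Theorem 1

Any two worlds $\omega,\omega'\in A_k$ satisfy

$$\frac{P(\omega)\,Q_k(\omega')}{Q_k(\omega)\,P(\omega')}=\exp\Big(\sum_{j=1}^m(w_j-w_j^k)\big(g_j(\omega)-g_j(\omega')\big)\Big)\le c_k,$$

because the normalizing constants cancel and each summand is at most $\Delta_k$. Clear the denominator and sum over $\omega\in B\cap A_k$ and $\omega'\in A_k$. Since $Q_k(A_k)=1$ and $P(A_k)\le1$, we obtain, for every $k$ and $B$,

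$$P(B\cap A_k)\le c_kQ_k(B). \tag{5}$$

A world outside $A_k$ was discarded at some level $l<k$, so it lies in $r\cap A_l$ for some $r\in R_l$. Every $r\in R_l$ has $Q_l(r)\le\hat P_l(r)+\delta\le\gamma+\delta$. The union bound, followed by (5) on each term, now gives (3):

$$P(B)\le P(B\cap A_k)+\sum_{l<k}\sum_{r\in R_l}P(r\cap A_l)\le c_kQ_k(B)+L_k .$$

For (a), take $B$ to be the rejected literal $r$ of $x$. By (3), $P(r)$ lies in $[0,(\gamma+\delta)c_k+L_k]$. So does $\hat P_k(r)$, which is at most $\gamma$, and $\epsilon(x)$ is the distance between the two.

For (b), take $k=K$, where $c_K=1$. The choices $B=x$ and $B=\neg x$ together give $|P(x)-Q_K(x)|\le L_K$, and $|Q_K(x)-\hat P_K(x)|\le\delta_K$ by definition. □

### Proof of Corollary 1

The first two claims and the case $\delta_K=0$ follow from Theorem 1, since $c_l\le c_l^2$ and $\hat P_K(x)\ge0$. Under (4),

$$\delta_K+L_K\le(\gamma+\delta)\Big(1+\sum_{l<K}n_lc_l\Big)\le(\gamma+\delta)\sum_{l<K}n_lc_l^2,$$

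which gives (2). Finally, $m\Delta_l\ge1/2$ implies $c_l(c_l-1)\ge e-\sqrt e>1$. □

### Proof of Proposition 1

Let $n=\sum_{l<K}n_l$ and take atoms $x,a_1,\dots,a_n$. Schedule each $a_i$ for a level $\ell(i)<K$, with $n_l$ atoms scheduled for level $l$. Let $N\to\infty$, and put $s=1/N$ and $\gamma=s^2$. Using $2^{n+1}$ variable-free clauses as above, make $P$ proportional to

- $1$ on the world in which all of these atoms are false;
- $2s$ on the world in which only $x$ is true;
- $c_{\ell(i)}s$ on the world in which only $x$ and $a_i$ are true, for each $i$;
- $s^2$ on every other world.

Add the clause $a_1\vee\dots\vee a_n\vee D(v)$. Here $v$ ranges over $N$ constants in a hierarchy whose leaves all lie at level $K$, and the evidence makes every grounding of $D$ false. Then $m=N+2^{n+1}$. Give each grounding of this clause weight $-(\ln c_l)/m$ at level $l<K$ and weight $0$ at level $K$. This leaves $P$ unchanged and makes $e^{m\Delta_l}=c_l$. At level $l<K$, it multiplies the mass of every world with a true $a_i$ by $c_l^{-N/m}$, which tends to $1/c_l$.

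Let $Q_l$ be the level distributions that result when the $a_i$ are fixed to false on schedule. The all-false world has probability tending to 1 under $P$ and under every $Q_l$. Reading off the other masses gives

$$Q_l(a_i)\sim\frac{c_{\ell(i)}}{c_l}\,s\quad(l\le\ell(i)),\qquad Q_l(x)=\Theta(s),$$

$$Q_K(x)\sim2s,\qquad P(x)\sim\Big(2+\sum_{l<K}n_lc_l\Big)s .$$

Put $\delta=\max_iQ_{\ell(i)}(a_i)$, so that $\delta\sim s$. Let *Infer()* return $0$ for $a_i$ at level $\ell(i)$, return $Q_K(x)-\delta$ for $x$ at level $K$, and be exact otherwise. Its largest error is $\delta$, and $\delta_K=\delta$.

Every nonzero estimate is $\Theta(s)$, so for large $N$ it lies strictly between $\gamma$ and $1-\gamma$. CFPI therefore prunes exactly on schedule. Since $n_{K-1}\ge1$, the added clause remains in the model through level $K-1$, and the run has $K$ levels. We have

$$\hat P_K(x)\sim s,\qquad\gamma+\delta\sim s,\qquad\epsilon(x)\sim\Big(1+\sum_{l<K}n_lc_l\Big)s\sim\delta_K+L_K .$$

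The right side of (2) is asymptotic to $s\sum_{l<K}n_lc_l^2$, which is eventually smaller than $\epsilon(x)$ if (4) fails. □
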